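\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{El Farol with true information: exact stationary states and an entropy law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the El Farol bar problem with true information. Each of $N$ agents holds two random binary strategies of memory $m$ and bias $b$, which earn one point per correct advice. At fixed $m$ and $N\to\infty$ we determine the stationary states in which agents play independently. Above a critical bias, a sequence of $m+1$ nights of which $k$ are uncrowded has frequency proportional to $(x-k)_+$, where $x$ is an explicit step function of $b$. For all but finitely many $b$, the dynamics reaches these states in the limit of slow learning. When $2^m=N^\theta$ and $b=N^{-\kappa}$ with $0<\kappa<1/2$, the fraction $p$ of uncrowded nights in every stationary state obeys $h(p)\to\min(1,2\kappa/\theta)$, where $h$ is the binary entropy. In the usual thermodynamic limit, with $2^m/N$ and $2^mb^2$ fixed, $p\to1/2$ both in stationary states and under thermal learning at rate $O(N^{-1/2})$. With random information, instead, $p$ is close to zero when $2^mb^2$ is large.
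\end{abstract}
\maketitle

\section{Introduction}

The theory of the Minority Game~\cite{CZ} owes much of its success to one simplification: the true record of past outcomes is replaced by a random signal~\cite{Cavagna,CMZ}. Challet, Marsili and Ottino~\cite{CMO} carried this approach over to Arthur's El Farol bar problem~\cite{Arthur}, and found that there the simplification changes the behavior. Here we show that the problem can be solved without it.

Every week $N$ customers decide whether to visit a bar with $L$ seats. Each follows the best of a few strategies based on the last $m$ weeks. Arthur observed that the attendance settles around $L$. Ref.~\cite{CMO} pointed out that this needs no learning if strategies advise going with frequency $\bar a=L/N$. For a bias $b=\bar a-L/N\neq0$, it solved the model with random information and linear payoffs, in which $b\sim2^{-m/2}$ is enough to pull the attendance away from $L$. True information was treated by simulations and a qualitative argument.

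What is left open is how much self-organization learning produces when it has not been built into the strategies. The obstacle is a feedback: the distribution of histories decides what agents learn, and what they learn decides that distribution.

The main results concern two binary strategies per agent, scored as in the formalization of Arthur's game given in Ref.~\cite{CMO}. At fixed $m$ and large $N$ we find the distribution of histories in stationary states in closed form (Theorem~\ref{t1}), and we prove that slow learning converges to it for all but finitely many $b$ (Theorem~\ref{t2}). When $2^m$ and $1/b$ grow as powers of $N$, with $b\gg N^{-1/2}$, the stationary fraction of uncrowded nights obeys an entropy law (Theorem~\ref{t3}). The same theorem shows that at \emph{every} point of the phase diagram of Ref.~\cite{CMO} the bar is crowded half of the time as $N\to\infty$, in stationary states and under thermal learning at rate $O(N^{-1/2})$. In this sense true information restores Arthur's self-organization.

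The closest earlier work is that of Chan, Lo, Hui and Johnson~\cite{Chan}; see also Ref.~\cite{Chan2}. They discovered that the fraction of crowded nights has rational plateaux as $L$ varies, and observed numerically that the statistics of a history depend only on its number of crowded nights. They derived in particular the plateaux that correspond to $x\le2$ below. Our formula proves that observation for stationary states and gives all the plateaux for every $m$. True histories in the unbiased game were studied in Refs.~\cite{CM,Coolen}, and biased games with random information in Ref.~\cite{DG}.

\section{A formalism for the bar with true information}

\subsection{Strategies and scores}

We take $L$ non-integer. Week $t$ is \emph{good}, $\omega(t)=1$, if the attendance $A(t)$ is below $L$, and \emph{crowded}, $\omega(t)=0$, otherwise. The history $\mu(t)$ is the word $\omega(t-m)\cdots\omega(t-1)$, and takes $P=2^m$ values. The \emph{weight} $|v|$ of a word is its number of ones, and $\zero$ is the history of weight zero.

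Agent $i$ has two strategies $a_{i,1}^\mu,a_{i,2}^\mu\in\{0,1\}$. All entries are independent and equal to $1$ (go) with a fixed probability $\bar a\in(0,1)$. Exchanging going and staying, we may assume $b\ge0$. A strategy earns one point whenever its advice was right.

Let $\xi_i^\mu=(a_{i,1}^\mu-a_{i,2}^\mu)/2$. Let $Y_\mu(t)$ be the number of crowded nights minus the number of good nights that have followed $\mu$ before week $t$. Strategy 2 of agent $i$ then leads by $2\xi_i\cdot Y(t)$ points. With $s_i=+1$ if she plays strategy 2 and $s_i=-1$ otherwise,
\be\label{att}
\frac{A(t)-L}{N}=b_{\mu(t)}-\frac1N\sum_i s_i(t)\,\xi_i^{\mu(t)},
\ee
where $b_\mu=\sum_i(a_{i,1}^\mu+a_{i,2}^\mu)/(2N)-L/N$.

\emph{Arthur's rule} is $s_i=\sgn(\xi_i\cdot Y)$, with ties broken arbitrarily. We also consider
\be\label{choice}
s_i(t)=\sgn[\Gamma\,\xi_i\cdot Y(t)+\zeta_i],
\ee
where $\Gamma>0$ and the $\zeta_i$ are independent with ${\rm Prob}\{\zeta_i<u\}=(1+\tanh u)/2$. If they are redrawn each week, this is \emph{thermal} learning at rate $\Gamma$~\cite{thermal,MC}. If they are drawn once, it is Arthur's deterministic rule with random initial scores, which we call the \emph{quenched} case.

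Below, $\xi$ has the law of $\xi_i$, and
\[
F_N(z)=\frac1N\sum_i|\xi_i\cdot z|,\qquad F(z)=\E|\xi\cdot z|.
\]
The function $F$ is convex, even in each coordinate and invariant under permutations. The characteristic function $\varphi$ of $\xi^\mu$ is nonnegative, since $\xi^\mu$ is a difference of two independent copies of one variable. Constants $c,C>0$ never depend on $N$.

\subsection{Histories as a flow}

A word of length $m+1$ is an edge of the De Bruijn graph, leading from its first $m$ letters to its last $m$. A \emph{flow} is a function $W\ge0$ on these words such that
\[
W(\mu0)+W(\mu1)=W(0\mu)+W(1\mu)\equiv\rho^\mu .
\]
Its \emph{excess} is $y_\mu=W(\mu0)-W(\mu1)$. Any limit point of the word frequencies of a run is a flow of mass one, and its excess is the corresponding limit of $Y(t)/t$.

A flow of mass one defines a stationary Markov chain of histories, with a fraction $p=\sum_\mu W(\mu1)$ of good nights. Each step of this chain can be coupled to a fair coin with failure probability $\|y\|_1/2$. Doing so for $m$ steps gives
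\be\label{mix}
\sum_\mu|\rho^\mu-1/P|\le m\|y\|_1 .
\ee
Hence a flow with zero excess is constant. Two flows with the same excess therefore differ by a constant.

Following the description used in Refs.~\cite{CMO,CM}, we call \emph{stationary state} a vector $f\in[-1,1]^N$ together with a flow $W$ of mass one such that:
\begin{itemize}
\item[(i)] $W(\mu1)=\pi_\mu\rho^\mu$, where $\pi_\mu$ is the probability of a good night after $\mu$ when the $s_i$ are independent with means $f_i$;
\item[(ii)] $f_i=\sgn(\xi_i\cdot y)$ whenever $\xi_i\cdot y\ne0$.
\end{itemize}
Thus agents generate the history, and they use only strategies whose score grows fastest. Stationary states exist by Kakutani's theorem, because (i) and (ii) define correspondences $f\mapsto W$ and $W\mapsto f$ with closed graphs and nonempty convex values.

Set $g_\mu=N^{-1}\sum_if_i\xi_i^\mu$. Condition (ii) gives
\be\label{sub}
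g\cdot y=F_N(y),\qquad g\cdot z\le F_N(z)\quad\hbox{for all }z.
\ee
By Eq.~(\ref{att}) and Hoeffding's inequality,
\be\label{hoef}
e^{-2N(g_\mu-b_\mu)^2}\ge
\begin{cases}\pi_\mu&\hbox{if }g_\mu\le b_\mu,\\ 1-\pi_\mu&\hbox{if }g_\mu\ge b_\mu.\end{cases}
\ee

We shall find that agents react to a history only when its excess reaches a common level $\lambda$, and that further visits are split evenly between the two outcomes. This resembles the divisible sandpile~\cite{LP}. The next lemma shows that such a rule determines the flow, and that it does so in a stable way.

\begin{lemma}\label{rigid}
Let $W$ be a flow, $\lambda>0$, and
\[
r_\mu=W(\mu1)-[W(\mu0)-\lambda]_+=\min\{W(\mu1),\lambda-y_\mu\}.
\]
If $r=0$, then $W(v)=\lambda(x-|v|)_+$ for some $x\ge0$. In general, the average $\overline W$ of $W$ over permutations of the $m+1$ letters satisfies
\[
\|W-\overline W\|_2\le Cm^3\Delta,\qquad \Delta^2=\|r\|_2^2+\lambda\|r\|_1,
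\]
with $C$ an absolute constant.
\end{lemma}

\begin{proof}
For $0\le e\le\rho^\mu$ let $q_\mu(e)=(\rho^\mu-e)^2+e^2+2\lambda e$. Its minimum is at $e_\mu=(\rho^\mu-\lambda)_+/2$, and
\[
2(e-e_\mu)^2\le q_\mu(e)-q_\mu(e_\mu)\le2(e-e_\mu)^2+2\lambda|e-e_\mu|.
\]
Group the terms of $\sum_v[W(v)^2+2\lambda|v|W(v)]$ once by initial vertex and once by final vertex. This gives
\[
\sum_\mu q_\mu(W(\mu1))=\sum_\mu q_\mu(W(1\mu)).
\]
Now $W(\mu1)-e_\mu=\min\{W(\mu1),(\lambda-y_\mu)/2\}$ has modulus at most $|r_\mu|$. Hence $\sum_\mu[W(1\mu)-e_\mu]^2\le\Delta^2$.

Write $\approx$ for equality up to $O(\Delta)$ in the $\ell^2$ norm. We have shown $W(1\mu)\approx W(\mu1)$, and so also $W(0\mu)\approx W(\mu0)$. That is, $W$ is nearly invariant under rotation by one letter. For words $w$ of length $m-1$,
\begin{align*}
W(1w0)&\approx W(w01)\approx[W(w00)-\lambda]_+\\
&\approx[W(0w0)-\lambda]_+\approx W(0w1).
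\end{align*}
So $W$ is also nearly invariant under exchange of the first and last letters. Every permutation is a product of $O(m^3)$ such rotations and exchanges, which proves the bound.

If $r=0$, then $W$ depends only on the weight. The relation $W(\mu1)=[W(\mu0)-\lambda]_+$ then gives the formula.
\end{proof}

\section{Stationary states of the El Farol bar problem at fixed memory}

For $x\ge1$ define the flow of mass one
\be\label{Wx}
W_x(v)=\frac{(x-|v|)_+}{\sum_{j=0}^{m+1}\binom{m+1}{j}(x-j)_+}.
\ee
Its excess is proportional to $y^x_\mu=\min\{1,(x-|\mu|)_+\}$.

Write $x=k+u$ with $k\in\{1,\ldots,m\}$ and $0\le u\le1$. Let $n_k$ be the number of histories of weight less than $k$, and set
\[
R=\sum_{|\mu|<k}\xi^\mu,\qquad R'=\sum_{|\mu|=k}\xi^\mu,
\]
so that $\xi\cdot y^x=R+uR'$. For $0<u<1$ let
\be\label{beta}
\beta(x)=\frac1{n_k}\E[R\,\sgn(R+uR')],
\ee
with $\sgn0=0$. Put $\beta=+\infty$ for $x<1$, and $\beta=b_c\equiv F(1,\ldots,1)/P$ for $x>m+1$.

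This is a nonincreasing step function with finitely many values. Indeed, $R\,\sgn(R+uR')$ is nonincreasing in $u$. At integers we have $\beta(k^+)=F(y^k)/n_k$, and by exchangeability $\beta$ drops at $k+1$ by $n_k^{-1}\E[|R|;R+R'=0]$. Its largest finite value is $b_*=\E|\xi^\mu|=\bar a(1-\bar a)$.

\begin{theorem}\label{t1}
Fix $m$ and $b>0$ and let $N\to\infty$. For almost every draw of the strategies, let $W$ be a limit point of flows of stationary states. If $b<b_c$, then $W$ is uniform. If $b>b_c$, then $W=W_x$ with
\be\label{xb}
\beta(x^+)\le b\le\beta(x^-).
\ee
This fixes $x$ unless $b$ is one of the finitely many values of $\beta$. Along the same subsequence, $(\avg A-L)/N\to b\|y\|_1-F(y)$, where $y$ is the excess of $W$.
\end{theorem}

\begin{proof}
Almost surely $b_\mu\to b$ and $F_N\to F$ uniformly on bounded sets. Pass to a subsequence along which $g$ converges too. In the limit, Eq.~(\ref{sub}) holds with $F$, and Eq.~(\ref{hoef}) gives
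\be\label{comp}
g_\mu<b\Rightarrow W(\mu1)=0,\quad g_\mu>b\Rightarrow W(\mu0)=0 .
\ee

Two choices of $z$ in Eq.~(\ref{sub}) give
\be\label{order}
g_\mu y_\mu\ge0,\qquad y_\mu<y_\nu\Rightarrow g_\mu<g_\nu .
\ee
For the first, flip the sign of $y_\mu$. For the second, let $y'$ be $y$ with the two coordinates exchanged, and take $z=(y+y')/2$. When $\xi^\mu=-\xi^\nu\ne0$ and all other entries vanish, $\xi\cdot y$ and $\xi\cdot y'$ have opposite signs. This has positive probability, so $F(z)<F(y)$ and $g\cdot z<g\cdot y$, as required.

If $y_\mu<0$, then $g_\mu\le0$ and $W(\mu1)=0$, which is absurd. So $y\ge0$. If $y=0$, then $W$ is uniform and all $g_\mu=b$. Taking $z=(1,\ldots,1)$ then gives $b\le b_c$.

Otherwise let $\lambda=\max y>0$. Where $y_\mu=\lambda$ we have $W(\mu0)>0$, hence $g_\mu\le b$. Where $y_\mu<\lambda$, Eq.~(\ref{order}) then gives $g_\mu<b$, hence $W(\mu1)=0$. In both cases $r_\mu=0$. By Lemma~\ref{rigid}, $W=W_x$ and $y=\lambda y^x$, with $x\ge1$ because $\max y=\lambda$.

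It remains to locate $x$. If $x>m+1$, then all $g_\mu=b$, and $g\cdot y=F(y)$ gives $b=b_c$. If $x=k+u$ with $0<u\le1$, both outcomes occur after each history of weight less than $k$, so $g_\mu=b$ there. Changing these coordinates of $y^x$ by $\pm\delta$ in Eq.~(\ref{sub}) yields
\[
\pm\delta\,n_kb\le\E|(1\pm\delta)R+uR'|-\E|R+uR'|.
\]
As $\delta\downarrow0$, the upper sign gives $b\le\beta(x^-)$. The lower sign gives $b\ge\beta(x^+)$ when $u<1$. For integer $x$, including $x=1$, that inequality follows from $F(y^x)=g\cdot y^x\le n_xb$. In particular $y\neq0$ requires $b\ge b_c$.

Finally, $(\avg A-L)/N\to\sum_\mu\rho^\mu(b-g_\mu)$. By Eq.~(\ref{comp}) and $y\ge0$, we have $\rho^\mu=y_\mu$ whenever $g_\mu\ne b$. The sum is therefore $b\|y\|_1-F(y)$.
\end{proof}

The plateaux sit at the jumps of $\beta$. These are $x=1$ and $x=k+i/j$, with $1\le i\le n_k$ and $i\le j\le\binom mk$. For $m=3$, Eq.~(\ref{Wx}) gives the following fractions of crowded nights:
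\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccccccc}
x&1&\frac43&\frac32&2&\frac73&\frac52&\frac83&3&4\\ \hline
1-p&1&\frac78&\frac67&\frac56&\frac{22}{29}&\frac{17}{23}&\frac{29}{40}&\frac{12}{17}&\frac58
\end{array}
\]
Below $b_c$ the fraction is $1/2$. Simulations of Arthur's rule with $N=1001$ and $\bar a=1/2$, in which the roles of the two outcomes are exchanged, found $1,\frac78,\frac67,\frac56,\frac{17}{23},\frac{12}{17}$ and $\frac12$~\cite{Chan}. By Eq.~(\ref{beta}), each of the three remaining plateaux is less than seven seats wide at that size.

The argument also covers the linear payoffs of Ref.~\cite{CMO}, for which $y_\mu$ in condition (ii) is replaced by $\tilde y_\mu=\rho^\mu(b_\mu-g_\mu)$. \emph{At fixed $m$ and $0<b\le b_*$, almost surely all such stationary states have $\avg{(A-L)^2}=o(N^2)$.}

To prove this, take a limit point as above. Eq.~(\ref{order}) holds for $\tilde y$ and again excludes negative coordinates. If $\tilde y\ne0$, then $g_\mu<b$ at its largest coordinates, and hence everywhere. All nights are then crowded, so $\rho$ and $\tilde y$ are supported on $\zero$. This gives $g_\zero=b_*\ge b$, a contradiction. So $\tilde y=0$ and $\sum_\mu\rho^\mu(b-g_\mu)^2=0$, while the variance of $A$ given $\mu$ is at most $N/4$.

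The range $|b|\le b_*$ is the window $\bar a^2\le L/N\le1-(1-\bar a)^2$ in which, as Ref.~\cite{CMO} noted, agents can cope with one history alone. With random information the same conclusion would require $g_\mu=b$ for all $\mu$, hence $b\le b_c=O(2^{-m/2})$.

\section{Slow learning}

We now show that these states are reached. Let
\[
\Phi(z)=\E\ln\cosh(\xi\cdot z),\qquad G=\nabla\Phi .
\]
The Hessian is $\Phi_{\mu\nu}=\E[\xi^\mu\xi^\nu\psi(\xi\cdot z)]$ with $\psi=\cosh^{-2}$, and it is positive definite. By symmetry and strict convexity, $G_\mu$ has the sign of $z_\mu$, and $z_\mu<z_\nu$ implies $G_\mu<G_\nu$.

For $\lambda>0$ and $x=k+u$,
\be\label{G0}
G_\zero(\lambda y^x)=\frac1{n_k}\E[R\tanh(\lambda R+\lambda uR')].
\ee
Since $\psi$ is even and strictly decreasing on $[0,\infty)$, averaging over the signs of $R$ and $R'$ gives
\be\label{RR}
\E[RR'\psi(\lambda R+\lambda uR')]<0\qquad(u>0).
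\ee
So $G_\zero(\lambda y^x)$ is strictly decreasing in $x\in[1,m+1]$.

Suppose $b_c<b<b_*$, and let $\lambda_0$ solve $G_\zero(\lambda_0y^1)=b$. Put $X(\lambda)=1$ for $\lambda\le\lambda_0$. For $\lambda>\lambda_0$, let $X(\lambda)\in(1,m+1)$ be the unique solution of
\be\label{X}
G_\zero(\lambda y^{X})=b .
\ee
It exists because $G_\zero(\lambda y^{m+1})<b_c$, and it is continuous in $\lambda$. The right side of Eq.~(\ref{G0}) increases with $\lambda$ at fixed $\lambda u$. Consequently $\lambda[X(\lambda)-j]_+$ is nondecreasing in $\lambda$ for every integer $j\ge0$.

\begin{theorem}\label{t2}
Fix $m$ and $b>0$. Run the thermal or the quenched dynamics (\ref{choice}) from $Y=0$ and any history. Let $N\to\infty$ and $\Gamma\to0$, at any relative rate. Let $C_t(v)$ count the occurrences of the word $v$ before week $t$.

(a) If $b_c<b<b_*$, then in probability, uniformly for bounded $\tau$,
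\be\label{path}
\Gamma C_{\lfloor\tau/\Gamma\rfloor}(v)\to\lambda[X(\lambda)-|v|]_+ ,
\ee
where $\lambda$ is fixed by the requirement that the right side has total mass $\tau$.

(b) Suppose that $b$ is not a value of $\beta$, and let $\delta>0$. For every large enough $\tau$, with probability tending to one, the word frequencies over the first $\tau/\Gamma$ weeks are within $\delta$ of the flow of Theorem~\ref{t1}.
\end{theorem}

\begin{proof}
\emph{Limit paths.} The vector $\xi$ takes finitely many values. Hence $[A(t)-L]/N=b-G_{\mu(t)}(\Gamma Y(t))+o(1)$, in probability, for all but a vanishing fraction of the weeks. This follows from the Glivenko--Cantelli theorem in the quenched case, and from the law of large numbers and Chebyshev's inequality in the thermal case.

The rescaled counts are tight. Each limit is a Lipschitz, nondecreasing family of flows $c_\tau$ of mass $\tau$. Denoting its excess by $z(\tau)$, it satisfies
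\be\label{fluid}
\begin{split}
&c(\mu1)\hbox{ is constant while }G_\mu(z)<b,\\
&c(\mu0)\hbox{ is constant while }G_\mu(z)>b.
\end{split}
\ee
In particular $z\ge0$. For (a) we show that every such path is given by Eq.~(\ref{path}).

As long as all $G_\mu<b$, only the loop at $\zero$ carries flow. This proves Eq.~(\ref{path}) up to $\tau=\lambda_0$. By continuity, it is now enough to assume it at some $\tau_0\ge\lambda_0$ and to prove it on a short interval $[\tau_0,\tau_1]$.

At $\tau_0$ write $X=k+u$ with $0\le u<1$. Histories of weight at least $k$ have $G_\mu<b$, so they keep $c(\mu1)=0$ for a short time. It follows that $c(v)=0$ whenever $|v|>k$. Indeed, tracing the flow backwards from such a word removes its trailing zeros without lowering its weight, and ends at a word $\mu1$ with $|\mu|\ge k$. Thus $z$ stays supported on $B=\{\mu:|\mu|\le k\}$.

\emph{Signs of the Hessian.} Since $\Phi$ is smooth and even in each coordinate, $\Phi_{\mu\nu}=z_\mu z_\nu J_{\mu\nu}(z)$ for $\mu\ne\nu$, with $J$ continuous. We claim that $J_{\mu\nu}<0$ at $z(\tau_0)$ for distinct $\mu,\nu\in B$.

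Suppose first that $z_\mu=z_\nu=a$. Write $\psi(r)=\int\hat\psi(t)e^{itr}dt$, where $\hat\psi(t)=t/[2\sinh(\pi t/2)]>0$. Then
\[
J_{\mu\nu}=-\int\hat\psi(t)\Big[\frac{\varphi'(ta)}{a}\Big]^2\prod_{\nu'\ne\mu,\nu}\varphi(tz_{\nu'})\,dt<0,
\]
where the bracket is read as $t\varphi''(0)$ if $a=0$.

Otherwise we may take $|\mu|<k=|\nu|$. For $u>0$ the claim is Eq.~(\ref{RR}), by exchangeability. For $u=0$, $J_{\mu\nu}$ is a positive multiple of $\E[R\psi'(\lambda R)]<0$.

At $z(\tau_0)$ the Hessian restricted to $B$ is thus positive definite, with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse~\cite{BP}. So there is a vector $w>0$ with $\sum_{\mu\in B}w_\mu\Phi_{\mu\nu}>0$ for all $\nu\in B$. We take $\tau_1$ so close to $\tau_0$ that all points considered below lie in a convex neighborhood of $z(\tau_0)$ in which these inequalities and $J_{\mu\nu}<0$ persist.

\emph{Agents never overcorrect.} Let $V=\sum_{\mu\in B}w_\mu(G_\mu-b)_+$, and let $I$ be the set of $\mu\in B$ with $G_\mu>b$ or $\dot z_\mu<0$. By Eq.~(\ref{fluid}), $G_\mu\ge b$ and $\dot z_\mu\le0$ on $I$, while $\dot z_\mu\ge0$ outside $I$. Also $\dot G_\mu=0$ at almost every time when $G_\mu=b$. Hence, almost everywhere,
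\[
\dot V=\sum_{\nu\in B}\dot z_\nu\sum_{\mu\in I}w_\mu\Phi_{\mu\nu}
\le\sum_{\nu\in I}\dot z_\nu\sum_{\mu\in B}w_\mu\Phi_{\mu\nu}\le0 .
\]
Since $V(\tau_0)=0$, we get $V\equiv0$, and then $\dot z=0$ on $I$.

So all $G_\mu\le b$, and $z$ is nondecreasing. From now on let $\lambda(\tau)=\max z(\tau)$. Then $G_\mu=b$ forces $z_\mu=\lambda$, and $k\le X(\lambda)<k+1$ on a short enough interval.

\emph{A maximum principle.} For $|v|\le k$ let
\[
D_\tau(v)=c_\tau(v)-\lambda[X(\lambda)-|v|].
\]
Suppose that $D$ has a positive maximum over these words and over $[\tau_0,\tau_1]$. Consider the first time at which this maximum is attained.

If a word $\mu1$ attains it, then $c(\mu1)$ increases arbitrarily shortly before, because the subtracted term is nondecreasing. Hence $G_\mu=b$ and $z_\mu=\lambda$, so $\mu0$ attains it too. If $\mu0$ attains it and $|\mu|<k$, so does $\mu1$, since $z_\mu\le\lambda$.

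Therefore, if one edge leaving $\mu$ attains the maximum, all edges of weight at most $k$ leaving $\mu$ do. By conservation of flow, so do all such edges entering $\mu$. The words of weight at most $k$ form a strongly connected graph, so they all attain it. This means that $z=\lambda y^{x'}$ with $X(\lambda)<x'\le k+1$, whence $G_\zero<b$. But $\zero1$ attains the maximum, so $G_\zero=b$. This contradiction proves $D\le0$.

Now $z_\mu\le\min\{\lambda,c(\mu0)\}$ gives $z\le\lambda y^X$. Choose $\mu$ with $z_\mu=\lambda$. If $z\ne\lambda y^X$, integrating $\Phi_{\mu\nu}$ along the segment between the two points gives $G_\mu(z)>G_\mu(\lambda y^X)=b$, which is impossible.

So $c$ and the right side of Eq.~(\ref{path}) have the same excess, and differ by a constant. Both vanish on the word $1\cdots1$, so they are equal. This proves (a).

\emph{Long times.} For non-integer $x$, Eq.~(\ref{G0}) tends to $\beta(x)$ as $\lambda\to\infty$. By monotonicity, $X(\lambda)$ tends to the solution of Eq.~(\ref{xb}). This proves (b) for $b_c<b<b_*$. If $b>b_*$, then all $G_\mu<b$ forever and $c_\tau=\tau W_1$.

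If $b<b_c$, use $r\tanh r\ge|r|-1$ and $F(z)\ge b_c\|z\|_1$, which follows from symmetry and convexity. At a largest coordinate $z_\mu=\lambda$ they give
\[
G_\mu\ge z\cdot G/\|z\|_1\ge b_c-1/\lambda .
\]
So $\lambda$ never exceeds $1/(b_c-b)$, and Eq.~(\ref{mix}) completes the proof.
\end{proof}

\section{Long memory}

Theorem~\ref{t1} suggests a simple picture for large $m$. Since $\beta(k^+)$ is of order $n_k^{-1/2}$, agents keep about $b^{-2}$ histories under control, and these are the histories with the fewest good nights. Equating $b^{-2}$ with $\binom{m}{pm}$ then determines $p$. We now prove this when $m$ grows with $N$. Let $h(p)=-p\log_2p-(1-p)\log_2(1-p)$.

\begin{theorem}\label{t3}
Let $N\to\infty$ with $m/\log_2N\to\theta\in(0,\infty)$ and $0\le b\le N^{-\kappa+o(1)}$, where $0<\kappa\le1/2$. With probability tending to one over the strategies, the following hold.

(a) Every stationary state satisfies
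\[
h(p)\ge\min(1,2\kappa/\theta)-o(1).
\]
So does, almost surely, every $t\to\infty$ limit point of the word frequencies under thermal learning with $\Gamma=O(N^{-1/2})$. Under Arthur's rule the same holds with $\kappa$ replaced by $\min(\kappa,1/6)$.

(b) If $P/N$ and $Pb^2$ are bounded, then these stationary states and thermal limit points have
\[
p=\tfrac12+O\big(\sqrt{\ln m/m}\big).
\]

(c) If $b=N^{-\kappa+o(1)}$ with $\kappa<1/2$, then every stationary state has $p\le1/2+o(1)$ and
\be\label{law}
h(p)=\min(1,2\kappa/\theta)+o(1).
\ee
\end{theorem}

Part (b) covers the whole $(\alpha,\gamma)$ plane of Ref.~\cite{CMO}, where $\alpha=P/N$ and $\gamma^2\propto Pb^2$. It fails for random information. Indeed, the $2N\times P$ matrix with entries $a_{i,s}^\mu-\bar a$ has norm at most $C(\sqrt N+\sqrt P)$ with high probability~\cite{Vershynin}. So, whichever strategies are selected, the attendances $A^\mu$ that they would produce obey $\sum_\mu(A^\mu/N-\bar a)^2\le C(1+\alpha)$. A uniformly random history then gives
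\[
p\le C(1+\alpha)/(Pb^2),
\]
which is small for large $\gamma$.

The proof uses two lemmas. The first says that good nights cannot be rare if the histories with few good nights are balanced.

\begin{lemma}\label{renew}
For a flow of mass one and an integer $0\le k\le m/2$,
\[
\min(p,1-p)\ge\frac km-\frac2{\sqrt m}-2^{mh(k/m)/2}\,\|y\|_2 .
\]
\end{lemma}

\begin{proof}
Run the stationary chain for $T$ weeks, and partition the weeks backwards from $t=T$. If $|\mu(t)|\ge k$, cut off the \emph{block} of weeks $t-m,\ldots,t-1$, which contains at least $k$ good nights, and continue from $t-m$. Otherwise cut off the \emph{single} week $t-1$, whose history has weight at most $k$, and continue from $t-1$.

For a single week write
\[
\omega=\tfrac12+(\pi_\mu-\tfrac12)+(\omega-\pi_\mu),\qquad \pi_\mu=W(\mu1)/\rho^\mu .
\]
The middle terms have expected total at least $-\frac T2\sum_{|\mu|\le k}|y_\mu|$.

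The last terms are martingale increments of variance at most $1/4$. Divide time into fixed cells of $m$ weeks. Since blocks have length $m$, the single weeks in a cell form an interval. By Doob's inequality, the last terms contribute at most $2\sqrt m$ per cell in expected modulus.

Letting $T\to\infty$ gives
\[
p\ge\frac km-\frac2{\sqrt m}-\frac12\sum_{|\mu|\le k}|y_\mu| .
\]
The sum has at most $2^{mh(k/m)}$ terms, so the Cauchy--Schwarz inequality gives the bound on $p$. Exchanging zeros and ones gives the bound on $1-p$.
\end{proof}

\begin{lemma}\label{Fl}
Let $c_0=[2\E(\xi^\mu)^2/\pi]^{1/2}$, and let $z^{(\nu)}$ be $z$ with coordinate $\nu$ set to zero. With constants depending only on $\bar a$, for $z\neq0$,
\begin{gather}
c\|z\|_2\le F(z)\le\|z\|_2/2,\label{F1}\\
\big|F(z)-c_0\|z\|_2\big|\le C\|z\|_\infty,\label{F2}\\
F(z)-F(z^{(\nu)})\ge c\,z_\nu^2/\|z\|_2 .\label{F3}
\end{gather}
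If $m=O(\ln N)$, there is $\epsilon=O(\sqrt{\ln N/N})$, $\epsilon\ge N^{-1/2}$, such that with probability tending to one, for all $\mu$ and $z$,
\be\label{F4}
|b_\mu-b|\le\epsilon,\qquad|F_N(z)-F(z)|\le\epsilon\|z\|_1 .
\ee
\end{lemma}

\begin{proof}
Eq.~(\ref{F1}) follows from H\"older's inequality and the second and fourth moments of $\xi\cdot z$.

Eq.~(\ref{F2}) follows from the mean central limit theorem~\cite{Goldstein}. This states that a sum of independent centered variables $Z_j$, of total variance $\sigma^2$, is within Wasserstein distance $\sum_j\E|Z_j|^3/\sigma^2$ of the centered Gaussian of the same variance.

The formula $\E|Z|=\frac2\pi\int_0^\infty(1-\E\cos tZ)\,t^{-2}dt$ shows that the left side of Eq.~(\ref{F3}) equals
\[
\frac2\pi\int_0^\infty\frac{1-\varphi(tz_\nu)}{t^2}\prod_{\mu\ne\nu}\varphi(tz_\mu)\,dt .
\]
The integrand is nonnegative, and it is at least $cz_\nu^2$ for $t\le1/\|z\|_2$.

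The bound on $b_\mu$ follows from Hoeffding's inequality and a union bound. Symmetrization and the contraction principle~\cite{LT} give
\[
\E\sup_{\|z\|_1\le1}|F_N-F|\le\frac4N\,\E\max_\mu\Big|\sum_i\xi_i^\mu\Big|\le C\sqrt{m/N}.
\]
Each agent changes the supremum by at most $1/N$, so the bounded differences inequality concludes.
\end{proof}

We assume Eq.~(\ref{F4}) from now on. Any pair $g$, $y\neq0$ satisfying Eq.~(\ref{sub}) then obeys
\be\label{top}
g_\nu y_\nu\ge F_N(y)-F_N(y^{(\nu)})\ge\frac{c\,y_\nu^2}{\|y\|_2}-2\epsilon\|y\|_1 .
\ee

\begin{proof}[Proof of Theorem~\ref{t3}(a) and (b)]
By Eq.~(\ref{hoef}), $(1-2\pi_\mu)(g_\mu-b_\mu)\le0$ whenever $|g_\mu-b_\mu|\ge N^{-1/2}$. So for any independent play,
\be\label{drift}
(1-2\pi_\mu)g_\mu\le b+2\epsilon .
\ee
In a stationary state $y_\mu=\rho^\mu(1-2\pi_\mu)$. Hence $F_N(y)=g\cdot y\le b+2\epsilon$.

For thermal learning we use the standard potential for exponential weights~\cite{CBL},
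\[
\Psi(Y)=\frac1{N\Gamma}\sum_i\ln\cosh(\Gamma\xi_i\cdot Y)\ge F_N(Y)-\frac{\ln2}{\Gamma}.
\]
Its gradient is the vector $g$ of the current week, and $\partial_\mu^2\Psi\le\Gamma/4$. By Eq.~(\ref{drift}), its expected weekly increase, given the past, is at most $b+2\epsilon+\Gamma/8$. Its increments are bounded. The strong law for martingales therefore gives $F_N(y)\le b+2\epsilon+\Gamma/8$ at every limit point.

In both cases Eqs.~(\ref{F1}) and (\ref{F4}), with $\|y\|_1\le1$, yield
\be\label{y2}
\|y\|_2\le C(b+\epsilon).
\ee

Under Arthur's rule, Eq.~(\ref{sub}) holds each week with $f=s(t)$ and with $Y(t)$ in place of $y$. Consider a week $t$ in which $\|Y\|_\infty$ increases from $M\ge1$ to $M+1$. The current history $\nu$ has $|Y_\nu|=M$, and Eq.~(\ref{att}) gives $g_\nu Y_\nu\le(b+\epsilon)M$. Since $\|Y\|_1\le t$ and $\|Y\|_2^2\le Mt$, Eq.~(\ref{top}) gives
\[
c(M/t)^{3/2}\le b\,M/t+3\epsilon .
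\]
So every limit point has $\|y\|_2^2\le\|y\|_\infty\le C(b^2+\epsilon^{2/3})$.

Thus $\|y\|_2\le N^{-\kappa+o(1)}$, with $\min(\kappa,1/6)$ in place of $\kappa$ for Arthur's rule. Part (a) follows from Lemma~\ref{renew}, by letting $k/m$ tend to any number in $(0,1/2)$ whose entropy is below the asserted bound.

For (b), take $k=\lfloor m/2-\sqrt{m\ln m}\rfloor$. Then $2^{mh(k/m)}\le P/m^2$, while Eq.~(\ref{y2}) gives $\|y\|_2^2\le Cm/P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}(c)]
By (a) we may assume $2\kappa<\theta$. Let $p_*<1/2$ solve $h(p_*)=2\kappa/\theta$. We must show $p\le p_*+o(1)$.

We write $\eta$ for any positive quantity that is $O(N^{-c})$ for some $c>0$. A quantity is \emph{negligible} if it is $O(N^{-c})$ for every $c$. A sum of $P$ uniformly negligible terms is negligible. Let $\delta=N^{-(1-2\kappa)/4}$. By Eq.~(\ref{hoef}),
\be\label{negl}
\begin{split}
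&W(\mu1)\hbox{ is negligible if }g_\mu<(1-\delta)b,\\
&W(\mu0)\hbox{ is negligible if }g_\mu>(1+\delta)b .
\end{split}
\ee

\emph{Few histories are visited.} Suppose that $n$ histories have $g_\mu\ge b/2$. Taking their indicator as $z$ in Eq.~(\ref{sub}) gives $nb/2\le\sqrt n/2+\epsilon n$, so $n\le4/b^2$.

Up to a negligible probability, good nights follow only these histories. Let $\mathcal V$ consist of $\zero$ and of the histories reached from one of them by a good night followed by fewer than $m$ crowded ones. Then $|\mathcal V|\le Cm/b^2$, and $\rho$ is negligible outside $\mathcal V$.

Since $|\mathcal V|=o(P)$, Eq.~(\ref{mix}) gives $\|y\|_1\ge1/m$. Negligible quantities therefore remain so after division by $\|y\|_2$. Moreover,
\be\label{sparse}
\epsilon\sqrt{|\mathcal V|}\le\eta,\qquad\epsilon\|y\|_1\le\eta\|y\|_2 .
\ee

\emph{The agents' response is linear.} By Eq.~(\ref{negl}), $g_\nu y_\nu\le2b|y_\nu|$ up to a negligible term. Eq.~(\ref{top}) then gives $\|y\|_\infty\le\eta\|y\|_2$. By Eqs.~(\ref{F2}) and (\ref{sparse}), it follows that $g\cdot y=F_N(y)\ge(c_0-\eta)\|y\|_2$.

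Let $z_\mu$ be $g_\mu$ truncated to $[-2b,2b]$ for $\mu\in\mathcal V$, and zero elsewhere. By Eq.~(\ref{negl}), replacing $g$ by $z$ lowers the scalar product with $y$ by at most a negligible amount. So $z\cdot y\ge(c_0-\eta)\|y\|_2$. On the other hand,
\[
\|z\|_2^2\le g\cdot z\le F_N(z)\le\big(c_0+\epsilon\sqrt{|\mathcal V|}\big)\|z\|_2+Cb,
\]
so $\|z\|_2\le c_0+\eta$. Set $\lambda=b\|y\|_2/c_0$ and $d=y-\lambda z/b$. Expanding the square gives $\|d\|_2\le\eta\|y\|_2$.

\emph{The threshold rule nearly holds.} Let $r_\mu=\min\{W(\mu1),\lambda-y_\mu\}$, as in Lemma~\ref{rigid}. It is negligible outside $\mathcal V$. On $\mathcal V$ we have $|r_\mu|\le|d_\mu|+\delta\lambda$ up to a negligible term. There are three cases.
\begin{itemize}
\item If $|g_\mu-b|\le\delta b$, then $|r_\mu|\le|\lambda-y_\mu|\le|d_\mu|+\delta\lambda$.
\item If $g_\mu<(1-\delta)b$, then $W(\mu1)$ is negligible and $\lambda-y_\mu\ge-|d_\mu|$.
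\item If $g_\mu>(1+\delta)b$, then $y_\mu\le W(\mu0)<\lambda\le\lambda z_\mu/b$, so $|\lambda-y_\mu|\le|d_\mu|$.
\end{itemize}
Since $\lambda\sqrt{|\mathcal V|}\le C\sqrt m\,\|y\|_2$, both $\|r\|_2$ and $\Delta$ are at most $\eta\|y\|_2$. By Eq.~(\ref{y2}), they are at most $\eta b$. In particular $\|r\|_1\le\eta$.

\emph{Counting.} Lemma~\ref{rigid} gives $\|W-\overline W\|_2\le\eta b$. Both measures have mass one, and $W$ is concentrated on the $2|\mathcal V|$ words that begin with a history in $\mathcal V$. The Cauchy--Schwarz inequality on these words gives $\|W-\overline W\|_1\le\eta$.

Consider a weight $j$ with $\binom{m+1}{j}>4|\mathcal V|$. At least half of its $\overline W$-mass lies outside those words. All such weights together therefore have mass at most $\eta$. Every other weight is either \emph{light}, $j/m\le p_*+o(1)$, or \emph{heavy}, $j/m\ge1-p_*-o(1)$.

Let $Q$ be the mass of the heavy words. Under $\overline W$, a word of weight $j$ ends in $1$ with probability $j/(m+1)$. Hence
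\[
\sum_{|\mu|>m/2}y_\mu\le-[1-2p_*-o(1)]\,Q+\eta .
\]
But $y_\mu\ge-|r_\mu|$ by the definition of $r$, so the left side is at least $-\eta$. Thus $Q\le\eta$. Since $p$ is the mean of $|v|/(m+1)$, we obtain $p\le p_*+o(1)$.
\end{proof}

\section{Conclusions}

The feedback between attendance and history has a simple resolution. Biased agents can keep only about $b^{-2}$ histories under control. Random information presents all $2^m$ histories to them regardless. With true information, every uncontrolled history produces a crowded night, which leads back towards histories that they have learned. At fixed memory this gives the linear profile of Eq.~(\ref{Wx}), and for long memory it gives the entropy law of Eq.~(\ref{law}). Learning thus provides a mechanism of self-organization distinct from the law of large numbers identified in Ref.~\cite{CMO}.

Three questions remain. We have proved convergence to the exact profile for slow learning only. For Arthur's rule with equal initial scores we have the lower bound of Theorem~\ref{t3}(a), although published simulations show the same plateaux. The equality in the entropy law is proved for stationary states, and for the dynamics we have only the lower bound. Finally, Theorem~\ref{t3}(b) concerns how often the bar is crowded, and does not determine the mean attendance or its fluctuations on the scale $\sqrt N$.

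\end{document}
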